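\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\algo}[2]{\begin{center}\fbox{\begin{minipage}{0.9\linewidth}#2\end{minipage}}\\[4pt]#1\end{center}}

\title{The Price of Accuracy in Online Learning\\ with an Optimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to reach average regret $\eps$ against $N$ experts, given an oracle that returns a best expert for any weighting of the adversary's actions. Hazan and Koren proved that $\tO(\sqrt N/\eps^2)$ time suffices and that $\Omega(\sqrt N)$ is necessary. We improve both bounds. For $\{0,1\}$-valued losses, and for a wider class that includes regression with the absolute loss, the answer is
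\[
\sqrt N/\eps+1/\eps^2,
\]
up to logarithmic factors and a factor $\eps^{-c}$ for an arbitrarily small constant $c>0$. For arbitrary losses in $[0,1]$ and $\eps\le N^{-1/2}$, we obtain time $N^{3/4}/\eps^{3/2}+1/\eps^2$ up to the same factors, which matches the lower bound once $\eps\le N^{-3/2}$. Our algorithms call the oracle on reweighted histories in order to compare experts without reading their losses $1/\eps^2$ times each.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a player repeatedly chooses one of $N$ experts and tries to do nearly as well as the best of them in hindsight. Multiplicative weights \citep{LW} brings the average regret below $\eps$ within $O(\eps^{-2}\log N)$ rounds. It reads every loss, however, and so takes $\tO(N/\eps^2)$ time.

\citet{HK} asked how much of this time is saved by an \emph{optimization oracle}, which solves the offline problem at unit cost. Their main theorem gives an algorithm with total runtime $\tO(\sqrt N/\eps^2)$, and they proved that $\Omega(\sqrt N)$ time is needed for constant $\eps$. The dependence on the accuracy was left undetermined. At $\eps=N^{-1/4}$, for instance, these bounds place the runtime anywhere between $N^{1/2}$ and $N$.

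There is a natural reason to expect the upper bound to be tight. The algorithm has to search among roughly $\sqrt N$ candidates, and estimating the average loss of one candidate to within $\eps$ by sampling takes $1/\eps^2$ observations. This leads to our question: \emph{must the cost of the search be multiplied by the cost of the estimation?}

We show that the answer is no. For binary losses the runtime is essentially $\sqrt N/\eps+1/\eps^2$, so the correct exponent in the example above is $3/4$. In terms of cumulative regret over $T$ rounds, with almost constant amortized time per round, the rate $N^{1/4}\sqrt T$ is replaced by roughly $\sqrt N+\sqrt T$. No structure is assumed on the experts. The same holds for real-valued losses whenever the oracle can be made to penalize distance from a given expert, as in regression with the absolute loss.

For completely arbitrary losses in $[0,1]$ we give a second algorithm, with runtime essentially $N^{3/4}/\eps^{3/2}+1/\eps^2$. It improves on the earlier bound for $\eps$ polynomially below $N^{-1/2}$, and is essentially optimal for $\eps\le N^{-3/2}$. Finally, we raise the lower bound from $\Omega(\sqrt N)$ to $\Omega(\sqrt N/\eps)$ for every $\eps$ below an absolute constant.

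\subsection{Related Work}

\paragraph{Learning with an optimization oracle.}
The closest work is that of \citet{HK}, whose bounds are, to our knowledge, the best previously known in this model. We use two of their ideas: a random sample of experts contains one of the last few leaders, and a short sequence of leaders can be followed with caches of geometrically growing sizes. Much faster algorithms exist under assumptions such as linearity \citep{KV}, smoothed inputs \citep{BDGR,HHSY} or stochastic inputs \citep{BH}. Another line of work bounds the regret and the number of oracle calls for classes of finite Littlestone dimension \citep{Assos,AHR}. Its regret bounds are exponential in the dimension, which can be as large as $\log_2N$ in our setting.

\paragraph{Few leaders and few observations.}
\citet{GCGM} studied regret as a function of the number of distinct leaders. Our lower bound combines their branching experts with the hidden chain of experts of \citet{HK}. Without an oracle, a player who reads a constant number of losses per round suffers regret of order $\sqrt{NT}$ \citep{SBCA}. Small pools of experts maintained at several time scales appear in work on low-memory prediction \citep{PZ}.

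\paragraph{Tools.}
Our basic update is a sampled version of Prod with multiple learning rates \citep{CMS,GSV}, with weights bounded from below in the spirit of \citet{HW}. We select experts by the weight doubling of \citet{Cl}. We recover optimal values from optimizers through the envelope theorem \citep{MS}; estimating the resulting integral at a random point is a device from mechanism design \citep{APTT}. The iteration in Section~\ref{sec:general} is a stochastic relative of herding \citep{We}.

\section{Formal Setup and Statement of Results}

We work in the optimizable experts model of \citet{HK}. There is a set $[N]$ of experts, $N\ge2$, a set $\mathcal Y$ of actions, and an unknown loss function $\ell:[N]\times\mathcal Y\to[0,1]$. An oblivious adversary fixes $y_1,y_2,\ldots$ in advance. On round $t$ the player chooses $x_t\in[N]$ and then sees $y_t$. Write $f_t=\ell(\cdot,y_t)$. The expected average regret is
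\[
\frac1T\Big(\E\sum_{t=1}^Tf_t(x_t)-\min_x\sum_{t=1}^Tf_t(x)\Big).
\]
Given $N$ and $\eps$, an algorithm fixes a horizon $T$ and must make this quantity at most $\eps$. Its cost is its total runtime.

\begin{definition*}[oracles]
The value oracle returns $\Val(x,y)=\ell(x,y)$. The optimization oracle $\Opt$ receives a list of pairs $(y,q)$, with $y\in\mathcal Y$ and $q\ge0$, and returns a minimizer of the list's \emph{objective} $\sum_{(y,q)}q\,\ell(\cdot,y)$. Ties are broken by an arbitrary fixed function of the list. A call to either oracle takes $O(1)$ time.
\end{definition*}

Lists are kept in memory and need not be normalized. The player pays for every entry it writes or changes. This is the accounting under which \citet{HK} compute the leader in $O(1)$ time per round, and we use it for both upper and lower bounds. Arithmetic operations and random draws have unit cost. The notation $\tO$ hides factors polylogarithmic in $N/\eps$.

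Our sharpest result applies to the following class.

\begin{definition*}[metric loss]
The loss $\ell$ is \emph{metric} if for every $y$ there is a pseudometric $D_y$ on $[N]$, computable in $O(1)$ time, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item $|\ell(x,y)-\ell(x',y)|\le D_y(x,x')\le1$ for all $x,x'$;
\item given $y$ and an expert $v$, the player can write in $O(1)$ time a list whose objective is $\ell(\cdot,y)+D_y(\cdot,v)$, up to an additive constant.
\end{enumerate}
\end{definition*}

\emph{Every $\{0,1\}$-valued loss is metric}, with no access beyond $\Val$ and $\Opt$. Indeed, for $D_y(x,v)=|\ell(x,y)-\ell(v,y)|$ we have
\[
\ell(x,y)+D_y(x,v)=2\big(1-\ell(v,y)\big)\,\ell(x,y)+\ell(v,y).
\]
For a real-valued example, let the experts be predictors that can be evaluated in constant time, let $\mathcal Y$ consist of all labeled examples $(a,b)$, and let $\ell(x,(a,b))=\varrho(x(a),b)$ for a metric $\varrho\le1$ on labels. Then $D_{(a,b)}(x,v)=\varrho(x(a),v(a))$ is itself the loss on the example $(a,v(a))$, so $\ell$ is metric.

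\subsection{Main Results}

In the two upper bounds, the hidden factors depend on the constant $c$.

\begin{theorem}\label{thm:metric}
For every constant $c>0$ there is an algorithm that, for any metric loss (in particular, any binary loss) and any $\eps\in(0,1)$, attains expected average regret at most $\eps$ in total time
\[
\tO\Big(\eps^{-c}\Big(\frac{\sqrt N}{\eps}+\frac1{\eps^2}\Big)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:general}
For every constant $c>0$ there is an algorithm that, for any loss with values in $[0,1]$ and any $0<\eps\le N^{-1/2}$, attains expected average regret at most $\eps$ in total time
\[
\tO\Big(\eps^{-c}\Big(\frac{N^{3/4}}{\eps^{3/2}}+\frac1{\eps^2}\Big)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/35$. Any randomized algorithm that attains expected average regret at most $\eps$ on all instances with binary losses has worst-case expected runtime $\Omega(\sqrt N/\eps+1/\eps^2)$.
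\end{theorem}

Thus the exponents of Theorem~\ref{thm:metric} are optimal throughout, and those of Theorem~\ref{thm:general} are optimal for $\eps\le N^{-3/2}$. For losses that are not metric a gap remains at larger $\eps$, and for $\eps\ge N^{-1/2}$ we improve only the lower bound.

\subsection{Overview of the Approach and Techniques}

Suppose that we aim at cumulative regret $R=\eps T$. A random sample of about $N/L$ experts contains one of the last $L$ leaders. After that expert leads for the last time, following the remaining leaders costs regret about $\sqrt{LT}$. We can therefore afford $L=\eps^2T$, and must search a sample of size $N/(\eps^2T)$. Spending $1/\eps^2$ time on each sampled expert leads to $T=\sqrt N/\eps^2$. Spending almost constant time would lead to $T=\sqrt N/\eps$.

In so little time we estimate a proxy for the loss of a sampled expert $v$, namely
\[
\min_x\Big\{\sum_tf_t(x)+\lambda\sum_tD_{y_t}(x,v)\Big\}.
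\]
The proxy is at most the loss of $v$. Its first sum is common to all $v$ and is written down once. Its second sum has a small coefficient, so it can be replaced by a sum over few random rounds. By deforming the objective gradually and watching the minimizer, we learn how the minimum differs from one $v$ to another, without ever evaluating the first sum.

A small proxy certifies that a good expert lies near $v$, but $v$ itself may be bad. We therefore recurse, and ask for a learner that competes with every $x$ up to a penalty proportional to its distance from $v$. This problem is easier, because the penalty pays for the variance of the losses. With coefficient $\lambda$, following $L$ leaders costs only about $L/\lambda$, so a sample of size $N/(\lambda R)$ suffices. Scoring one sampled expert takes about $\lambda T/R$ time. The product $NT/R^2$ does not depend on $\lambda$, and it is at most $T$ when $R\ge\sqrt N$. Hence we can raise $\lambda$ from $\eps$ to $1$ in a constant number of steps. At $\lambda=1$ it is enough to play $v$.

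For general losses the oracle cannot impose such a penalty. There we use it to find a mixture of experts that is close to $v$ and whose loss is known, and this mixture serves as a control variate.

\section{An Algorithm for Metric Losses}\label{sec:metric}

In this section and the next, fix a horizon $T$ and an integer $R$ with $T\le R^2$, and let $\Lambda=\log(2NT)$. A statement holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(2NT)^{-A}$, where the constant $A$ can be made as large as we wish by increasing the constants denoted $C$ and $O(\cdot)$. We use polynomially many such statements and take union bounds over them without further comment. Every subroutine has its own independent randomness and its own list for $\Opt$. For a set of rounds $J$ we write $f_J=\sum_{t\in J}f_t$, and likewise for other sequences.

A \emph{penalty} is a sequence of functions $d_t:[N]\to[0,1]$ such that
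\begin{equation}\label{eq:penalty}
(f_t(x)-f_t(x'))^2\le d_t(x)+d_t(x')\qquad\text{for all }x,x',
\end{equation}
and such that, once $y_t$ is known, one can in $O(1)$ time evaluate $d_t$ and write $f_t+d_t$ as a list, up to a constant. The choice $d_t\equiv1$ is a penalty for every loss. For a metric loss, put $D_t=D_{y_t}$; then $d_t=D_t(\cdot,u)$ is a penalty for each fixed expert $u$, by the triangle inequality. Given a penalty and $\lambda\in(0,1]$, define
\[
F_t=f_t+\lambda d_t=(1-\lambda)f_t+\lambda(f_t+d_t).
\]
The second expression shows that $F_t$ can also be written as a list. Our lemmas compare the player's loss under $f$ with an expert's loss under $F$.

\subsection{Following Penalized Leaders}

We rely on a weighting algorithm called \textsc{Track}, which we describe and analyze in Section~\ref{sec:track}. It operates on \emph{slots} partitioned into groups. On round $t$, slot $e$ holds an expert $e_t$. The contents of the slots may change, but must be independent of the random choices of \textsc{Track}. Let $n_e$ be the size of the group containing $e$.

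\begin{lemma}\label{lem:track}
Run \textsc{Track} for at most $T$ rounds on $M\le\mathrm{poly}(NT)$ slots in $b$ groups. W.h.p., for every slot $e$ and every interval $J$,
\[
\sum_{t\in J}f_t(x_t)\le\sum_{t\in J}F_t(e_t)+O(n_e\Lambda/\lambda).
\]
Initialization takes $O(M)$ time and each round takes $\tO(b)$ time.
\end{lemma}

Consider a window of $n\le T$ rounds, numbered from $1$. Let $z_t$ be the minimizer of $F_{[1,t]}$ returned by $\Opt$, which we call the \emph{leader} on round $t$. Put $F_t^*=F_{[1,t]}(z_t)$ and $F_0^*=0$.

The algorithm \textsc{Follow} runs \textsc{Track} with one group of each size $1,2,4,\ldots,2^{\lceil\log_2n\rceil}$. On round $t$, the group of size $2^r$ holds the $2^r$ most recent distinct experts among $z_1,\ldots,z_{t-1}$. An expert keeps its slot until it is evicted, and unused slots hold an arbitrary expert. With standard dictionaries the total time is $\tO(n)$. The next lemma is a penalized version of the guarantee for the \textsc{Leaders} algorithm of \citet{HK}, and its proof uses their partition into epochs.

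\begin{lemma}\label{lem:follow}
W.h.p., the following holds for all $0\le t_0\le t_1\le n$. If at most $L$ distinct experts lead during $(t_0,t_1]$, then the loss of \textsc{Follow} on this interval is at most $F^*_{t_1}-F^*_{t_0}+O(L\Lambda/\lambda)$.
\end{lemma}

\begin{proof}
Put $\tau_1=t_0$. While $\tau_i<t_1$, let $\tau_{i+1}$ be the last $t\le t_1$ with $z_t\in\{z_{t_0+1},\ldots,z_{\tau_i+1}\}$. The nonempty epochs $E_i=(\tau_i,\tau_{i+1}]$ partition $(t_0,t_1]$. Within this interval, an expert that first leads in $E_i$ does not lead after $E_{i+1}$. Hence each expert leads in at most two epochs, and they are consecutive. If $k_i$ is the number of distinct leaders in $E_{i-1}\cup E_i$, with $E_0=\emptyset$, it follows that $\sum_ik_i\le4L$.

The expert $z=z_{\tau_{i+1}}$ leads on some round $s\in(t_0,\tau_i+1]$, and necessarily $s\in E_{i-1}\cup E_i$. The group with size in $[k_i,2k_i)$ therefore holds $z$ in a single slot on rounds $s+1,\ldots,\tau_{i+1}$. These include all of $E_i$ except possibly its first round. By Lemma~\ref{lem:track}, the loss on $E_i$ is at most $F_{E_i}(z)+O(k_i\Lambda/\lambda)$. Finally,
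\[
F_{E_i}(z)=F^*_{\tau_{i+1}}-F_{[1,\tau_i]}(z)\le F^*_{\tau_{i+1}}-F^*_{\tau_i}.
\]
Summing over the epochs proves the lemma.
\end{proof}

\subsection{From Blocks to Windows}

We next build a learner for a window of $k\ge2$ blocks of $n$ rounds each, where $kn\le T$ and $R/(kn)\le\lambda\le1$. The construction is shared by both upper bounds. It takes three subroutines, each working on a single block:
\begin{itemize}[nosep]
\item a \emph{fallback learner};
\item a \emph{guided learner}, which is given an expert, its guide, before the block starts;
\item a \emph{scoring routine}, which assigns a number $\sigma(v)$ to each sampled expert after the block ends.
\end{itemize}
The scoring routine does not see the guides, and no subroutine sees the plays made in step~2.

\algo{Algorithm 1: The \textsc{Window} algorithm.}{
\textbf{Parameters:} $k$, $n$, $\lambda$, a penalty $d$, and the three subroutines.
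\begin{enumerate}[nosep,leftmargin=0.6cm]
\item Draw a multiset $S$ of $\lceil C\Lambda N/(\lambda R)\rceil$ independent uniform experts. Give each entry weight $1$. Start \textsc{Follow} with $d$ and $\lambda$.
\item Throughout the window, play according to an instance of \textsc{Track} with penalty $1$ and coefficient $1/R$. Its groups are single slots, holding the current proposals of \textsc{Follow}, the fallback learner and the guided learners.
\item For each block:
\begin{enumerate}[nosep]
\item Draw $\lceil Ck\Lambda\rceil$ guides independently from $S$, in proportion to the weights.
\item Run a new fallback learner, and a new guided learner for each guide.
\item At the end of the block, sort $S$ by increasing score. \emph{Mark} the longest initial segment that has at most a $1/k$ fraction of the total weight. Double the weights of the marked entries.
\end{enumerate}
\end{enumerate}}

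Apart from its subroutines, the algorithm takes $\tO(k)$ amortized time per round and $\tO(|S|)$ time per block. The point of the following lemma is that the fallback's regret is paid only logarithmically many times.

\begin{lemma}\label{lem:window}
Suppose that, for some $\rho,\rho'\ge0$, w.h.p.\ the following hold in every block $I$.
\begin{enumerate}[nosep,label=(\alph*)]
\item On every prefix $J$ of $I$, the fallback has loss at most $\min_xF_J(x)+\rho$.
\item If $v'$ is a guide, $v\in S$ and $\sigma(v')\le\sigma(v)$, then either the fallback or the learner guided by $v'$ has loss at most $F_I(v)+\rho'$ on $I$.
\end{enumerate}
Then w.h.p., on every prefix $J$ of the window, \textsc{Window} has loss at most
\[
\min_xF_J(x)+O(\Lambda\rho+k\rho'+k\Lambda R).
\]
\end{lemma}

\begin{proof}
We begin with three observations. First, by Lemma~\ref{lem:track}, on any interval the loss of \textsc{Window} exceeds that of any one of its slots by at most $T/R+O(\Lambda R)=O(\Lambda R)$.

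Second, the total weight of $S$ never exceeds $(1+1/k)^k|S|\le e|S|$. Hence each entry is marked in at most $\log_2(e|S|)=O(\Lambda)$ blocks.

Third, in each block the marked segment together with the next entry has more than a $1/k$ fraction of the weight. Given the past, this set is independent of the block's guides, so w.h.p.\ it contains a guide. That guide's score is at most the score of every unmarked entry.

Now let $J=[1,t_1]$ and $L=\lceil\lambda R\rceil$. Since $\lambda R\ge R^2/T\ge1$, we have $L\le2\lambda R$. If fewer than $L$ distinct experts lead in $J$, set $t_0=0$. Otherwise, with probability at least $1-e^{-|S|L/N}\ge1-e^{-C\Lambda}$, some entry $v$ of $S$ is among the $L$ most recent distinct leaders of $J$. Here we use that the leaders do not depend on $S$. Let $t_0$ be the last round of $J$ on which $v$ leads. In both cases, Lemma~\ref{lem:follow} and the first observation bound the loss on $(t_0,t_1]$ by
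\[
F^*_{t_1}-F^*_{t_0}+O(\Lambda R).
\]
If $t_0>0$, split $[1,t_0]$ into complete blocks and at most one incomplete block. Apply (a) to the incomplete block and to the $O(\Lambda)$ blocks in which $v$ is marked. Apply (b) and the third observation to the other blocks. Using the first observation in each block, the loss on $[1,t_0]$ is at most
\[
F_{[1,t_0]}(v)+O(\Lambda\rho+k\rho'+k\Lambda R).
\]
Since $F_{[1,t_0]}(v)=F^*_{t_0}$, adding the two bounds gives the claim.
\end{proof}

\subsection{Scoring with the Oracle}

We now construct the scoring routine for metric losses. A score is bounded above by the expert's own penalized loss, and below by a benchmark for the learner it would guide.

\begin{lemma}\label{lem:score}
Let the loss be metric. Let $I$ be a completed block of $n$ rounds, let $u$ be an expert, and let $\lambda\in(0,1)$ and $\kappa\ge1$ satisfy $\kappa\lambda n\ge R$. After $O(n)$ preprocessing time, one can compute a score $\sigma(v)$ for any given $v$ in time $\tO(\kappa^3\lambda n/R)$. W.h.p.\ there is a number $\sigma_0$ such that, for all $v$,
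\[
\min_x\{f_I(x)+\kappa\lambda D_I(x,v)\}-3R\ \le\ \sigma(v)+\sigma_0\ \le\ f_I(v)+\lambda D_I(v,u)+2R.
\]
\end{lemma}

\begin{proof}
We drop the subscript $I$, and write $W(v)$ for the minimum on the left. Set
\[
\beta=\min\{1,4\kappa\lambda\},\qquad
\alpha=\frac{\lambda}{16\beta}\in\Big[\frac1{64\kappa},\frac1{16}\Big],\qquad
m=\Big\lceil\frac{C\Lambda\beta n}{\alpha R}\Big\rceil=O\Big(\frac{\Lambda\kappa^2\lambda n}R\Big).
\]
Draw rounds $s_1,\ldots,s_m$ independently and uniformly from $I$, once for all $v$. Put $\hat f=\frac nm\sum_if_{s_i}$ and $\hat D=\frac nm\sum_iD_{s_i}$.

For a uniform round $s$, both $f_s(x)-f_s(x')$ and $D_s(x,x')$ are bounded by $1$ in absolute value and have second moment at most $D(x,x')/n$. By Bernstein's inequality, the corresponding scaled sums deviate from their means by $O(\sqrt{\Lambda D(x,x')n/m}+\Lambda n/m)$. By the AM--GM inequality and the choice of $m$, w.h.p.\ for all $x,x'$,
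\begin{equation}\label{eq:bern}
\begin{aligned}
|(\hat f-f)(x)-(\hat f-f)(x')|&\le\alpha D(x,x')+R/\beta,\\
|\hat D(x,x')-D(x,x')|&\le\alpha D(x,x')+R/\beta.
\end{aligned}
\end{equation}

\emph{An objective for the oracle.} Define
\[
Q_v(x)=(1-\beta)f(x)+\beta\big(\hat f(x)+\hat D(x,v)\big),\qquad H(v)=\min_xQ_v(x).
\]
Up to a constant, $Q_v$ is the objective of a list. Its first part has $n$ entries and is written during preprocessing. Its second part has $O(m)$ entries. With $c_0=\beta(\hat f-f)(u)$, we claim that
\begin{equation}\label{eq:sandwich}
W(v)-\tfrac\lambda{16}D(u,v)-2R\le H(v)-c_0\le f(v)+\tfrac\lambda{16}D(u,v)+R.
\end{equation}
The upper bound follows from \eqref{eq:bern} on taking $x=v$. For the lower bound, suppose first that $\beta=4\kappa\lambda$. By \eqref{eq:bern} and the triangle inequality, every $x$ satisfies
\begin{align*}
Q_v(x)-c_0&\ge f(x)-\tfrac\lambda{16}D(x,u)+\big(\beta-\tfrac\lambda{16}\big)D(x,v)-2R\\
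&\ge f(x)+\kappa\lambda D(x,v)-\tfrac\lambda{16}D(u,v)-2R.
\end{align*}
If instead $\beta=1$, then $Q_v(x)=\hat f(x)+\hat D(x,v)\ge\hat f(v)$. The lower bound now follows from \eqref{eq:bern} and $f(v)\ge W(v)$.

\emph{Comparing optimal values.} We cannot afford to evaluate $Q_v$, so we estimate $H(v)-H(u)$ from minimizers alone. Start with the list for $Q_u$. For each sampled round $s$ in turn, move its weight from $f_s+D_s(\cdot,u)$ to $f_s+D_s(\cdot,v)$ in $q=\lceil2/\alpha\rceil$ equal steps. All weights stay nonnegative, and the final objective is $Q_v$. Each of the $q$ steps for round $s$ adds the same function
\[
\psi=\frac{\beta n}{mq}\big(D_s(\cdot,v)-D_s(\cdot,u)\big),\qquad|\psi|\le\frac{\beta n}{mq}D_s(u,v).
\]
Let $x^0,\ldots,x^q$ be the successive minimizers returned by $\Opt$. By optimality, step $l$ changes the minimum by at least $\psi(x^l)$ and at most $\psi(x^{l-1})$. Thus $\sum_{l=1}^q\psi(x^{l-1})$ is an upper bound on the change over these steps, and it exceeds that change by at most $\psi(x^0)-\psi(x^q)$. Adding these sums over the sampled rounds gives a number $G(v)$ with
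\begin{equation}\label{eq:path}
0\le G(v)-\big(H(v)-H(u)\big)\le\frac{2\beta}q\hat D(u,v)\le\tfrac\lambda{16}\hat D(u,v).
\end{equation}
Each step edits $O(1)$ entries, so this takes $O(mq)=\tO(\kappa^3\lambda n/R)$ time.

\emph{The score.} Set $\sigma(v)=G(v)+\frac\lambda2\hat D(u,v)$ and $\sigma_0=H(u)-c_0$. Since $\lambda\le\beta$, \eqref{eq:bern} gives
\[
\tfrac{15}{16}\lambda D(u,v)-R\le\lambda\hat D(u,v)\le\tfrac{17}{16}\lambda D(u,v)+R.
\]
Combine this with \eqref{eq:sandwich} and \eqref{eq:path}. The lower bound of the lemma follows because $\frac12\cdot\frac{15}{16}\ge\frac1{16}$, and the upper bound because $\frac1{16}+\frac9{16}\cdot\frac{17}{16}\le1$.
\end{proof}

\subsection{Main Algorithm}

Fix a constant integer $h\ge2$. For an integer $k\ge2$, to be chosen below, set
\[
\kappa=k^h,\qquad K=k^{h^2},\qquad R=\max\{\lceil\sqrt N\rceil,K\},\qquad T=KR.
\]
Then $T\le R^2$ and $N\le R^2$. The algorithm of Theorem~\ref{thm:metric} is $\textsc{Learn}(h^2,1/K,u)$ for an arbitrary expert $u$.

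\algo{Algorithm 2: $\textsc{Learn}(j,\lambda,u)$, a learner for $k^jR$ consecutive rounds.}{
\textbf{Parameters:} an integer $j\ge0$, a coefficient $\lambda\ge k^{-j}$, an expert $u$.
\begin{enumerate}[nosep,leftmargin=0.6cm]
\item If $\lambda\ge1$, play $u$ on every round.
\item Otherwise run \textsc{Window} with $n=k^{j-1}R$, coefficient $\lambda$ and $d_t=D_t(\cdot,u)$, where:
\begin{enumerate}[nosep]
\item the fallback is $\textsc{Learn}(j-1,\max\{\lambda,k^{1-j}\},u)$;
\item the learner guided by $v'$ is $\textsc{Learn}(j-1,\kappa\lambda,v')$;
\item the scores are those of Lemma~\ref{lem:score}.
\end{enumerate}
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Since $\kappa\ge k$, all recursive calls have admissible parameters and the hypothesis $\kappa\lambda n\ge R$ of Lemma~\ref{lem:score} holds. A call with $j=0$ stops in step~1. The parameters of a call are determined before it starts, so conditionally on them it faces a fixed sequence of losses and penalties.

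\emph{Regret.} We prove by induction on $j$ that, for a suitable constant $C_1$, if $i\ge0$ is an integer with $\kappa^i\lambda\ge1$, then w.h.p.\ the loss of $\textsc{Learn}(j,\lambda,u)$ on every prefix $J$ is at most
\begin{equation}\label{eq:ind}
\min_x\{f_J(x)+\lambda D_J(x,u)\}+\rho_{j,i},\qquad\rho_{j,i}=(3C_1\Lambda)^jk^iR.
\end{equation}
For $\lambda\ge1$ this holds because $f_t(u)\le f_t(x)+D_t(x,u)$. Otherwise $i,j\ge1$, and we check the conditions of Lemma~\ref{lem:window}.

The fallback's coefficient exceeds $\lambda$ by at most $k^{1-j}=R/n$, which adds at most $R$ to any penalized loss on a block. So (a) holds with $\rho=\rho_{j-1,i}+R$. If $\sigma(v')\le\sigma(v)$, then by induction and Lemma~\ref{lem:score} the learner guided by $v'$ has loss at most
\[
\min_x\{f_I(x)+\kappa\lambda D_I(x,v')\}+\rho_{j-1,i-1}
\le\sigma(v')+\sigma_0+3R+\rho_{j-1,i-1}
\le F_I(v)+5R+\rho_{j-1,i-1}.
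\]
This is (b). The error term in Lemma~\ref{lem:window} is therefore at most
\[
C_1\Lambda\,(\rho_{j-1,i}+k\rho_{j-1,i-1}+kR)\le\rho_{j,i},
\]
which proves \eqref{eq:ind}.

In the top call we may take $i=h$, and the penalty term is at most $T/K=R$. Since $h$ is constant, the regret is $\tO(\kappa R)$ w.h.p. The failure event adds at most $1$ to its expectation. Hence the expected average regret is $\tO(\kappa/K)=\tO(k^{-h(h-1)})$.

\emph{Runtime.} In each call $|S|=O(\Lambda R/\lambda)$, because $N\le R^2$. Scoring all of $S$ in one block therefore takes time
\[
O(n)+\tO\Big(\frac R\lambda\cdot\frac{\kappa^3\lambda n}R\Big)=\tO(\kappa^3n).
\]
Also $R/\lambda\le kn$, so sorting and sampling take $\tO(kn)$ time per block. Let $\theta_{j,i}$ be the largest amortized time per round of a call with first parameter $j$ and $\kappa^i\lambda\ge1$. It is $O(1)$ if $i=0$ or $j=0$, and otherwise
\[
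\theta_{j,i}\le\theta_{j-1,i}+O(k\Lambda)\,\theta_{j-1,i-1}+\tO(\kappa^3).
\]
As $j\le h^2$, induction gives $\theta_{j,i}=\tO(k^i\kappa^3)$. The total time is $\tO(\kappa^4T)$.

Finally, choose $k=\tO(\eps^{-1/(h(h-1))})$ large enough that the expected average regret is at most $\eps$. Then $\kappa=\tO(\eps^{-1/(h-1)})$ and $K=\tO(\eps^{-1-1/(h-1)})$, and the runtime is
\[
\tO\big(\kappa^4K(\sqrt N+K)\big)=\tO\big(\eps^{-6/(h-1)}(\sqrt N/\eps+1/\eps^2)\big).
\]
Taking $h\ge1+6/c$ completes the proof.
\end{proof}

\subsection{The Weighting Algorithm}\label{sec:track}

It remains to supply the algorithm behind Lemma~\ref{lem:track}.

\algo{Algorithm 3: The \textsc{Track} algorithm.}{
\textbf{Parameters:} a penalty $d$ and a coefficient $\lambda\in(0,1]$.
\begin{enumerate}[nosep,leftmargin=0.6cm]
\item Set $\eta=\lambda/12$, and $w(e)=1$ for every slot. Let $\phi_t=f_t+\frac\lambda2d_t$.
\item On round $t$:
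\begin{enumerate}[nosep]
\item Draw a slot $e$ with probability proportional to $w(e)/n_e$. Play its expert, $x_t$.
\item Independently draw one uniform slot from each group. For each such slot $e$, compute $g_t(e)=\phi_t(x_t)-\phi_t(e_t)$ and set $w(e)\leftarrow w(e)(1+\eta g_t(e))+1$.
\end{enumerate}
\end{enumerate}}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Storing the numbers $w(e)/n_e$ in a binary tree of partial sums gives the stated runtime. For the loss bound, condition on the contents of the slots. We have $|\eta g_t(e)|\le1/8$, so all weights stay at least $1$.

Given the past, the expected change of the total weight on round $t$ is
\[
b+\eta\sum_e\frac{w(e)}{n_e}\big(\E\phi_t(x_t)-\phi_t(e_t)\big)=b,
\]
by the choice of the distribution of $x_t$. The expected total weight is thus always at most $M+bT$. By Markov's inequality, w.h.p.\ all weights remain at most $e^{O(\Lambda)}$.

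Fix $e$ and $J$. Write $g_t=g_t(e)$, and let $\chi_t$ indicate that $e$ is updated on round $t$. The upper and lower bounds on $w(e)$ imply
\begin{equation}\label{eq:wealth}
\sum_{t\in J}\chi_t\log(1+\eta g_t)\le O(\Lambda).
\end{equation}
Given the past and $x_t$, the expectation of $(1+\eta g_t)^{-\chi_t}$ is $1-\frac1{n_e}\frac{\eta g_t}{1+\eta g_t}$. Since $1-z\le e^{-z}$, the random variable
\[
\exp\Big(\sum_{t\in J}\Big[\frac1{n_e}\frac{\eta g_t}{1+\eta g_t}-\chi_t\log(1+\eta g_t)\Big]\Big)
\]
has expectation at most $1$. Apply Markov's inequality, \eqref{eq:wealth}, and the bound $z/(1+z)\ge z-2z^2$ for $|z|\le1/2$. We obtain w.h.p.
\[
\sum_{t\in J}g_t\le2\eta\sum_{t\in J}g_t^2+O(n_e\Lambda/\eta).
\]
By \eqref{eq:penalty} and $d_t\in[0,1]$, we have $g_t^2\le3(d_t(x_t)+d_t(e_t))$. As $6\eta=\lambda/2$,
\[
g_t-2\eta g_t^2\ge f_t(x_t)-f_t(e_t)-\lambda d_t(e_t),
\]
and the lemma follows.
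\end{proof}

\section{An Algorithm for Arbitrary Losses}\label{sec:general}

In this section we prove Theorem~\ref{thm:general}. We use \textsc{Window} with the constant penalty, and each guided learner simply plays its guide. The new ingredient is a routine that estimates how far an expert is from being the best on a block.

\begin{lemma}\label{lem:gap}
Let $I$ be a completed block of $n$ rounds, where $N\le R\le n$, and let $\Gamma(v)=f_I(v)-\min_xf_I(x)$. After $O(n)$ preprocessing time, one can compute for any given $v$, in time $\tO(1+(Nn/R^2)^2)$, a number $\sigma(v)$ such that w.h.p.
\[
|\sigma(v)-\Gamma(v)|\le O\big(\Lambda(R+\sqrt{R\,\Gamma(v)})\big).
\]
\end{lemma}

\begin{proof}
Put $\mu=f_I/n$, $\Delta=\Gamma(v)/n$ and $\delta=R/n$. Set
\[
m_0=\lceil n/N\rceil,\qquad m=\lceil(Nn/R^2)^2\rceil,\qquad a=\delta/\sqrt m.
\]
From $N\le R\le n$ we get
\begin{equation}\label{eq:params}
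m_0\ge1/\delta,\qquad m_0\sqrt m\ge1/\delta^2,\qquad am\le\delta+N/R\le2.
\end{equation}
In preprocessing, write the list for $\mu$, draw $m_0$ independent uniform rounds of $I$, and record the average loss $\hat\mu(x)$ of every expert on these rounds. This takes $O(n+Nm_0)=O(n)$ time.

\emph{A mixture close to $v$.} Start with $P_0=0$. For $i=1,\ldots,m$, let $x_i$ be the minimizer of $\mu+P_{i-1}$ returned by $\Opt$, draw a fresh uniform round $s_i\in I$, and set
\[
c_i=a\big(1+f_{s_i}(x_i)-f_{s_i}(v)\big)\in[0,2a],\qquad P_i=P_{i-1}+c_if_{s_i}.
\]
Each iteration appends one entry to the list. These entries are erased once $\sigma(v)$ has been computed.

Let $r(x)=(f_t(x)-f_t(v))_{t\in I}$, with inner product $\langle r,r'\rangle=\frac1n\sum_{t\in I}r_tr'_t$, and let $Z_i=\sum_{j\le i}r(x_j)$. For a fixed $x$, the variable $c_j(f_{s_j}(x)-f_{s_j}(v))$ has absolute value at most $2a$ and conditional mean $a(\mu(x)-\mu(v)+\langle r(x_j),r(x)\rangle)$. By Azuma's inequality, w.h.p.\ for all $x$ and $i$,
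\[
P_i(x)-P_i(v)\ge ai\,(\mu(x)-\mu(v))+a\langle Z_i,r(x)\rangle-O(a\sqrt{m\Lambda}).
\]
On the other hand, $(\mu+P_{i-1})(x_i)\le(\mu+P_{i-1})(v)$ and $\mu(v)-\mu(x_i)\le\Delta$. Using $am\le2$, we conclude that
\[
\langle Z_{i-1},r(x_i)\rangle\le3\Delta/a+O(\sqrt{m\Lambda}).
\]
Since $\|Z_m\|^2\le m+2\sum_i\langle Z_{i-1},r(x_i)\rangle$, it follows that
\[
\|Z_m/m\|^2=O\big(\Lambda(1+\Delta/\delta)/\sqrt m\big).
\]
The vector $Z_m/m$ has entries in $[-1,1]$ and is independent of the rounds drawn in preprocessing. Bernstein's inequality and \eqref{eq:params} therefore give, w.h.p.,
\begin{equation}\label{eq:cv}
\Big|(\hat\mu-\mu)(v)-\frac1m\sum_i(\hat\mu-\mu)(x_i)\Big|
=O\Big(\sqrt{\frac{\Lambda\|Z_m/m\|^2}{m_0}}+\frac\Lambda{m_0}\Big)
=O\big(\Lambda(\delta+\sqrt{\delta\Delta})\big).
\end{equation}

\emph{The loss of the mixture.} Let $V_i=\min_x(\mu+P_i)(x)$. Then
\begin{equation}\label{eq:ident}
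\mu(x_i)-\min_x\mu(x)=(V_{i-1}-V_0)-P_{i-1}(x_i).
\end{equation}
We estimate the two terms separately.

The function $\theta\mapsto\min_x(\mu+P_{i-1}+\theta f_{s_i})(x)$ is continuous and piecewise linear. Except at finitely many points, its slope is $f_{s_i}(x)$ for any minimizer $x$. During iteration $i$, draw $\theta$ uniformly from $[0,c_i]$, obtain such a minimizer with one more oracle call, and set $A_i=c_if_{s_i}(x)$. Given $s_1,\ldots,s_m$, the variables $A_i$ are independent, lie in $[0,2a]$, and have means $V_i-V_{i-1}$.

Also set $B_1=0$, and for $i\ge2$ set $B_i=(i-1)c_jf_{s_j}(x_i)$ with a fresh uniform $j\in[i-1]$. Under the same conditioning, the $B_i$ are independent, lie in $[0,2am]$, and have means $P_{i-1}(x_i)$.

By Hoeffding's inequality, w.h.p.\ every partial sum of the $A_i$, and also the average of the $B_i$, is within $O(a\sqrt{m\Lambda})=O(\delta\sqrt\Lambda)$ of its conditional mean. Output
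\[
\sigma(v)=n\Big(\hat\mu(v)-\frac1m\sum_i\hat\mu(x_i)+\frac1m\sum_i\Big(\sum_{j<i}A_j-B_i\Big)\Big).
\]
By \eqref{eq:cv} and \eqref{eq:ident}, $|\sigma(v)/n-\Delta|=O(\Lambda(\delta+\sqrt{\delta\Delta}))$. The computation takes $O(m)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a constant integer $h\ge3$. For an integer $k\ge2$ with $k^h\ge1/\eps$, set
\[
K=k^h,\qquad R=\max\{K,\lceil N^{3/4}K^{1/2}\rceil\},\qquad T=KR.
\]
Then $T\le R^2$ and $N^3T^2\le R^6$. Moreover $R\ge N$, because $K\ge1/\eps\ge\sqrt N$.

For $j=0,\ldots,h$ we define a learner for $k^jR$ rounds whose regret on every prefix is w.h.p.\ at most $\rho_j$. For $j=0$ it plays arbitrarily, and $\rho_0=R$. For $j\ge1$ it runs \textsc{Window} with $n=k^{j-1}R$, $d_t\equiv1$ and $\lambda=k^{-j}$. The fallback is learner $j-1$, each guided learner plays its guide, and the scores come from Lemma~\ref{lem:gap}. Note that $f_J\le F_J\le f_J+R$ on every interval $J$ of the window.

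Condition (a) of Lemma~\ref{lem:window} holds with $\rho=\rho_{j-1}$. For (b), Lemma~\ref{lem:gap} and the AM--GM inequality give $|\sigma(v)-\Gamma(v)|\le\Gamma(v)/(4k)+O(k\Lambda^2R)$ for all $v\in S$. Hence $\sigma(v')\le\sigma(v)$ implies
\[
\Gamma(v')\le(1+1/k)\,\Gamma(v)+O(k\Lambda^2R).
\]
If $\Gamma(v)\ge\rho_{j-1}$, the fallback has loss at most $f_I(v)$. Otherwise the guide $v'$ has loss at most $f_I(v)+\rho_{j-1}/k+O(k\Lambda^2R)$. Lemma~\ref{lem:window} now yields
\[
\rho_j=O(\Lambda\rho_{j-1}+k^2\Lambda^2R).
\]
Thus $\rho_h=\tO(k^2R)$, and the expected average regret of learner $h$ is $\tO(k^{2-h})$.

In each window $|S|=\tO(k(1+Nn/R^2))$, so scoring one block takes time
\[
O(n)+\tO\big(k(1+N^3n^3/R^6)\big)=\tO(kn).
\]
On each round only one learner is active at each of the $h+1$ levels, so the total time is $\tO(kT)$. Choose $k=\tO(\eps^{-1/(h-2)})$ large enough that $k^h\ge1/\eps$ and the expected average regret is at most $\eps$. Then $K=\tO(\eps^{-1-2/(h-2)})$, and the runtime is
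\[
\tO\big(k(N^{3/4}K^{3/2}+K^2)\big)=\tO\big(\eps^{-5/(h-2)}(N^{3/4}/\eps^{3/2}+1/\eps^2)\big).
\]
It remains to take $h\ge2+5/c$.
\end{proof}

\section{Lower Bound}

We prove Theorem~\ref{thm:lower} by dividing the game into phases. In each phase two new experts bet on opposite sides of a slightly biased coin, and all experts of later phases make the better bet. The oracle never has to reveal those later experts. A player without the time to find one must learn each coin separately.

\paragraph{The construction.}
Let $M=\lfloor N/2\rfloor$, and identify both experts and actions with pairs in $[M]\times\{0,1\}$. If $N$ is odd, the remaining expert always has loss $1$. We call the first coordinate of a pair its \emph{index}. Given $1\le L\le\min\{M,T\}$, draw distinct indices $p_1,\ldots,p_L$ uniformly at random, and independent uniform bits $w_1,\ldots,w_L$.

\begin{itemize}
\item \emph{Losses.} The loss of expert $(p,e)$ on action $(p',z)$ is
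\[
\begin{cases}
e\oplus z&\text{if }p=p'=p_i\text{ for some }i,\\
w_i\oplus z&\text{if }p'=p_i\text{ and }p=p_j\text{ for some }j>i,\\
1&\text{otherwise.}
\end{cases}
\]
\item \emph{Oracle.} Given a list, let $i$ be largest such that $p_i$ occurs in it. Return the best of the experts $(p_j,e)$ with $j\le i$, breaking ties lexicographically in $(j,e)$. This is a true minimizer: on the listed actions, experts with index $p_j$ for $j>i$ agree with $(p_i,w_i)$, and all remaining experts have loss $1$. If no $p_i$ occurs, all experts tie, and the oracle returns $(1,0)$.
\item \emph{Adversary.} Split the $T$ rounds into $L$ phases of length at most $b=\lceil T/L\rceil$, and put $\gamma=1/(6\sqrt b)$. On round $t$ of phase $i$, play $(p_i,z_t)$, where $z_t$ equals $w_i$ with probability $\frac12+\gamma$, independently across rounds.
\end{itemize}
All of this randomness is drawn before the game, so the adversary is oblivious.

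\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an algorithm with horizon $T$ whose expected runtime is at most $\tau$ on every instance. Clearly $T\le\tau$. Use the construction with
\[
L=\max\big\{1,\min\{T,\lfloor M/(256\tau)\rfloor\}\big\}.
\]
Say that the algorithm \emph{names} an index when it writes that index in a play, a value query or a list. Each naming takes at least one step. Assign each step to the phase of the next action to be revealed, or to phase $L$ if none remains. Let $\mathcal E$ be the event that, during some phase $i$, the algorithm names one of the future indices $p_{i+1},\ldots,p_L$.

We compare the real run with a \emph{truncated run} that uses the same randomness. During phase $i$ of the truncated run, both oracles answer according to the construction with only $p_1,\ldots,p_i$. These answers depend only on $p_1,\ldots,p_i$ and $w_1,\ldots,w_{i-1}$. The two runs coincide up to and including the first naming of a future index.

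In phase $i$ of the truncated run, given $p_1,\ldots,p_i$ and everything the algorithm has seen, the future indices form a uniform subset of the other $M-i$ indices. So each naming hits a future index with probability at most $L/M$, and with probability zero if $L=1$. A hit among the first $16\tau$ namings thus has probability at most $1/16$. By Markov's inequality, the real run takes more than $16\tau$ steps with probability at most $1/16$. Therefore $\Pr(\mathcal E)\le1/8$.

Fix a round $t$ of phase $i$. Before this round, the truncated run depends on $w_i$ only through fewer than $b$ coin tosses. The Kullback--Leibler divergence between the two possible laws of one toss is $2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. By Pinsker's inequality, the laws of the run under $w_i=0$ and $w_i=1$, given the indices, are within total variation distance $\sqrt{8b\gamma^2}<1/2$. Hence the truncated run plays $(p_i,w_i)$ on round $t$ with probability at most $3/4$.

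It follows that, with probability at least $1/8$, the real play $x_t$ is neither $(p_i,w_i)$ nor an expert with a future index. Given the loss function and the past, such a play has expected loss at least $\frac12+\gamma$, and every play has expected loss at least $\frac12-\gamma$. The expert $(p_L,w_L)$ has expected loss $\frac12-\gamma$ on every round. Averaging the algorithm's guarantee over the construction, and using $b\le2T/L$, we get
\[
\eps\ge\frac{2\gamma}8\ge\frac1{34}\sqrt{\frac LT}.
\]
Since $\eps\le1/35$, this forces $L<T$, and so $L\ge\max\{1,M/(512\tau)\}$. Together with $T\le\tau$ we obtain
\[
\eps\ge\frac1{34}\max\Big\{\frac1{\sqrt\tau},\ \frac{\sqrt{M/512}}{\tau}\Big\}.
\]
Thus $\tau=\Omega(\sqrt N/\eps+1/\eps^2)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Archer et~al.(2003)]{APTT} A.~Archer, C.~Papadimitriou, K.~Talwar, and \'E.~Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. In \emph{SODA}, 2003.
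\bibitem[Assos et~al.(2023)]{Assos} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. In \emph{COLT}, 2023.
\bibitem[Attias et~al.(2026)]{AHR} I.~Attias, S.~Hanneke, and A.~Ramaswami. Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
\bibitem[Block et~al.(2022)]{BDGR} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.
\bibitem[Buzaglo and Hazan(2026)]{BH} G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
\bibitem[Cesa-Bianchi et~al.(2007)]{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Clarkson(1995)]{Cl} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
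\bibitem[Gaillard et~al.(2014)]{GSV} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.
\bibitem[Gofer et~al.(2013)]{GCGM} E.~Gofer, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Regret minimization for branching experts. In \emph{COLT}, 2013.
\bibitem[Haghtalab et~al.(2022)]{HHSY} N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang. Oracle-efficient online learning for smoothed adversaries. In \emph{NeurIPS}, 2022.
\bibitem[Hazan and Koren(2016)]{HK} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016. arXiv:1504.02089.
\bibitem[Herbster and Warmuth(1998)]{HW} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem[Littlestone and Warmuth(1994)]{LW} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2), 1994.
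\bibitem[Kalai and Vempala(2005)]{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.
\bibitem[Milgrom and Segal(2002)]{MS} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70(2), 2002.
\bibitem[Peng and Zhang(2023)]{PZ} B.~Peng and F.~Zhang. Online prediction in sub-linear space. In \emph{SODA}, 2023.
\bibitem[Seldin et~al.(2014)]{SBCA} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In \emph{ICML}, 2014.
\bibitem[Welling(2009)]{We} M.~Welling. Herding dynamical weights to learn. In \emph{ICML}, 2009.
\end{thebibliography}

\end{document}
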